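\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\Aon}{A_{\mathrm{on}}}
\newcommand{\Aoff}{A_{\mathrm{off}}}

\title{Kernel-based Operator Learning: A Short Proof of the\\ Error Estimate and the Budget Allocation Rule}
\author{Claude}
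\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kempf's error estimate for two-stage kernel operator learning. The original proof rests on a sampling inequality that comes from the theory of local polynomial approximation. We replace that theory by one dilation and a comparison of each point with its nearest sample. The argument covers bounded Lipschitz domains, fractional smoothness, the target norms $W^\tau_q$ with $1\le q\le\infty$, and arbitrary sufficiently dense point sets. It uses only textbook properties of Sobolev spaces.

Offline interpolation and offline regularized least squares are treated together. The resulting bound is somewhat sharper than the original one, and it retains the reconstruction rate at the threshold of the budget allocation rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

In operator learning one approximates a map $\cG$ between function spaces, typically the solution map of a differential equation, from finitely many examples. The kernel method of \citet{Batlle2024} does this in two stages. A first kernel model, trained offline on $N$ examples, predicts $m$ values of the output function from $n$ values of the input function. A second one, applied online, turns the predicted values into a function.

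The main theorem of \citet[Theorem~24]{Kempf2026} bounds the Sobolev error of this method in terms of the fill distances of the training inputs and of the output points. It yields a rule for choosing $N$ in terms of $n$ and $m$. The proof splits the error into two terms and estimates each of them by a quoted sampling inequality, which is where the difficulty lies. Such inequalities were developed by \citet{Narcowich2005}, \citet{Wendland2005}, \citet{Madych2006} and \citet{Arcangeli2007,Arcangeli2012}. Their usual proof covers the domain by small regular patches with the help of a cone condition and shows that the samples in each patch control polynomials of high degree. It then applies a Bramble--Hilbert lemma, of fractional order if necessary, and sums the local estimates.

Our contribution is a complete proof that needs none of these steps. We dilate the error so that the fill distance $h$ becomes a small \emph{fixed} number $\varepsilon$. At this scale, replacing the value at each point by the value at the nearest sample costs only a small multiple of the $H^s$-norm, and that cost can be absorbed. The power $h^s$ then comes from the dilation alone, so no approximation scheme of high order is required. About the kernel methods themselves we use only the Pythagorean theorem.

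Several ingredients have precedents. Comparing a function with a step function and absorbing the oscillation is the classical approach to irregular sampling of band-limited functions \citep{Groechenig1992}, and \citet{Fuehr2007} bound the oscillation by a local Sobolev estimate, as we do. \citet{Jaming2016} prove related inequalities for Besov functions on $\R^d$. A comparison of discrete and continuous norms by a low-order quadrature error is also familiar from spline smoothing \citep{Cox1984}. In our setting there is no band limit and the domain has a boundary. Absorption is nevertheless possible because the extension operator of \citet{Stein1970} is bounded on $L_2$ and $H^s$ at once. Finally, applying a sampling inequality directly to the error of a fit to perturbed data is standard; see \citet{Arcangeli2007} and \citet{Wynne2021}.

Section~\ref{sec:setting} describes the method. Section~\ref{sec:kernel} lists the facts about Sobolev spaces that we quote and proves two propositions. Section~\ref{sec:error} deduces the error estimate and the budget rule, and Section~\ref{sec:conclusion} concludes.

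\section{The Two-Stage Framework}\label{sec:setting}

We keep the notation of \citet{Kempf2026}. For a finite set $\Xi$ and a vector-valued function $f$, let $S_\Xi f=(f(\xi))_{\xi\in\Xi}$ be the vector of samples. The Euclidean norm is $\|\cdot\|_2$. The \emph{fill distance} of $\Xi$ in a bounded domain $D$ is
\[
 h_{\Xi,D}:=\sup_{x\in D}\min_{\xi\in\Xi}\|x-\xi\|_2 .
\]

Let $\cG:\cU\to\cV$ be an operator between Banach spaces of functions. Inputs take values in $\R^p$ and are observed on a set $X$ of $n$ points. Outputs map $\cD\subseteq\R^d$ to $\R^\ell$ and are observed on a set $Y\subseteq\cD$ of $m$ points. The training data are the pairs $(S_Xu_i,S_Y\cG(u_i))$, $1\le i\le N$. The surrogate is
\[
 \cA=\Aon\circ\Aoff\circ S_X ,
\]
where $\Aoff$ is a kernel fit to the training data and $\Aon$ sends a vector in $\R^{m\ell}$ to a kernel fit of these values on $Y$. Both fits are specified in Section~\ref{sec:error}.

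\section{Kernel-based Learning}\label{sec:kernel}

In this section $D\subseteq\R^d$ is a bounded Lipschitz domain, $s>d/2$ is real, and $\Xi\subseteq\overline D$ is finite. Functions in $H^s$ are identified with their continuous representatives. For $1\le q\le\infty$ we write $\gamma:=\max(2,q)$.

\subsection{Sobolev Spaces}\label{subsec:sobolev}

For an open set $O\subseteq\R^d$ and $s=k+\eta$, with $k$ an integer and $0\le\eta<1$, we use the norm
\begin{equation}\label{eq:norm}
 \|F\|_{H^s(O)}^2=\sum_{|a|\le k}\int_O|\partial^aF|^2\,dx
 +\sum_{|a|=k}\int_O\int_O\frac{|\partial^aF(x)-\partial^aF(y)|^2}{\|x-y\|_2^{d+2\eta}}\,dx\,dy ,
\end{equation}
where the second sum is omitted if $\eta=0$. The Sobolev norm of a vector-valued function is the Euclidean norm of the vector of the norms of its components.

\begin{definition}\label{def:admissible}
A pair $(t,q)\in[0,\infty)\times[1,\infty]$ is \emph{admissible} for $H^s(D)$ if
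\[
 \lceil t\rceil\le s-d\Bigl(\frac12-\frac1q\Bigr)_+=s-\frac d2+\frac d\gamma .
\]
For $q=\infty$ we require that $t$ be an integer and that the inequality be strict.
\end{definition}

Remark~\ref{rem:range} compares this range with the one in \citet{Kempf2026}. We quote four standard facts, none of which concerns sampling.

\begin{enumerate}
\item[(S1)] \emph{Plancherel.} The quantity $\|F\|_{H^s(\R^d)}^2$ is equivalent to $\int(1+\|\omega\|_2^{2s})|\widehat F(\omega)|^2\,d\omega$.

\item[(S2)] \emph{Embedding.} If $(t,q)$ is admissible, $t$ is an integer and $q\ge2$, then $H^s(\R^d)\hookrightarrow W^t_q(\R^d)$. Moreover, there are $\theta,C>0$ such that, with $O_z$ the open ball of radius one about $z$,
\[
 |F(z)-F(z')|\le C\|z-z'\|_2^\theta\,\|F\|_{H^s(O_z)},\qquad z\in\R^d,\ z'\in O_z .
\]

\item[(S3)] \emph{Extension.} There is a linear operator $E$ with $(Ef)|_D=f$ that is bounded both from $L_2(D)$ to $L_2(\R^d)$ and from $H^s(D)$ to $H^s(\R^d)$.

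\item[(S4)] \emph{Intermediate orders.} For integers $j\ge0$, $0<\eta<1$ and $q<\infty$,
\[
 \|f\|_{W^{j+\eta}_q(D)}\le C\|f\|_{W^j_q(D)}^{1-\eta}\|f\|_{W^{j+1}_q(D)}^{\eta}.
\]
\end{enumerate}

For (S1) and (S2) see \citet[Chapter~7]{Adams2003}. Fact (S4) holds because the fractional spaces are real interpolation spaces between those of integer order \citep[Chapter~14]{Brenner2008}. Fact (S3) is \citet[Chapter~VI, Theorem~5]{Stein1970}, carried over to fractional $s$ by the same interpolation.

\subsection{Learning Methods}

Let $\cH$ be a reproducing kernel Hilbert space (RKHS) of functions $\overline D\to\R^r$. For $\lambda>0$ and a data vector $y$, the \emph{regularized least-squares fit} $\cQ_{\lambda,\Xi}(y)=(S_\Xi^*S_\Xi+\lambda)^{-1}S_\Xi^*y$ is the minimizer over $\cH$ of
\[
 J(v):=\|S_\Xi v-y\|_2^2+\lambda\|v\|_\cH^2 .
\]
For exact data $y=S_\Xi f$ with $f\in\cH$, we also allow $\lambda=0$ and let $\cQ_{0,\Xi}(y)$ be the \emph{kernel interpolant}. This is the interpolant of minimal norm, that is, the orthogonal projection of $f$ onto $(\ker S_\Xi)^\perp$.

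\begin{proposition}\label{prop:energy}
Let $f\in\cH$, $\lambda>0$ and $w:=f-\cQ_{\lambda,\Xi}(S_\Xi f+e)$, where $e$ is any perturbation of the data. Then
\[
 \|w\|_\cH\le R\quad\text{and}\quad\|S_\Xi w\|_2\le\sqrt\lambda\,R,
 \qquad\text{where } R:=\|f\|_\cH+\lambda^{-1/2}\|e\|_2 .
\]
For $\lambda=0$ and $e=0$, the same holds with $R=\|f\|_\cH$.
\end{proposition}

\begin{proof}
Expand the quadratic functional $J$ about its minimizer $f-w$. The linear term vanishes, so
\[
 \|S_\Xi w\|_2^2+\lambda\|w\|_\cH^2=J(f)-J(f-w)\le J(f)=\|e\|_2^2+\lambda\|f\|_\cH^2\le\lambda R^2 .
\]
If $\lambda=0$ and $e=0$, then $w$ is the orthogonal projection of $f$ onto $\ker S_\Xi$.
\end{proof}

\subsection{A Sampling Inequality by Dilation}

The following inequality is known. The simplification lies in its proof.

\begin{proposition}\label{prop:sampling}
There is $h_0=h_0(D,s)>0$ such that, whenever $h:=h_{\Xi,D}\le h_0$ and $(t,q)$ is admissible,
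\[
 \|f\|_{W^t_q(D)^r}\le C\,h^{\frac d\gamma-t}\Bigl(h^{s-\frac d2}\|f\|_{H^s(D)^r}+\|S_\Xi f\|_2\Bigr)
 \qquad\text{for all } f\in H^s(D)^r .
\]
The constant $C$ depends only on $D$, $s$, $t$ and $q$.
\end{proposition}

\begin{proof}
By the triangle inequality in $\R^r$ it suffices to treat $r=1$.

\emph{Dilation.} For $0<\delta\le1$ put $F(z):=\delta^{d/2}(Ef)(\delta z)$. By (S1), $\|F\|_{H^s(\R^d)}^2$ is equivalent to $\int(1+\delta^{2s}\|\omega\|_2^{2s})|\widehat{Ef}(\omega)|^2\,d\omega$, uniformly in $\delta$. Hence (S3) gives
\begin{equation}\label{eq:up}
 \|F\|_{H^s(\R^d)}\le C\bigl(\|f\|_{L_2(D)}+\delta^s\|f\|_{H^s(D)}\bigr).
\end{equation}
In the other direction,
\begin{equation}\label{eq:down}
 \|f\|_{W^t_q(D)}\le C\,\delta^{\frac d\gamma-\frac d2-t}\,\|F\|_{H^s(\R^d)} .
\end{equation}
For integer $t$ and $q\ge2$ this follows from (S2), since $\|\partial^af\|_{L_q(D)}\le\delta^{d/q-d/2-|a|}\|\partial^aF\|_{L_q(\R^d)}$. For integer $t$ and $q<2$ it follows from the case $q=2$, since $D$ is bounded. For fractional $t$, apply (S4) to the admissible orders $\lfloor t\rfloor$ and $\lceil t\rceil$.

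\emph{Nearest samples.} Let $0<\varepsilon<1$, suppose that $h\le\varepsilon$, and take $\delta=h/\varepsilon$. For $x\in D$ let $\pi(x)$ be the nearest point of $\Xi$, with ties broken by a fixed ordering. The set $\pi^{-1}(\xi)$ lies in the closed ball of radius $h$ about $\xi$, so
\begin{equation}\label{eq:step}
 \|f\circ\pi\|_{L_2(D)}\le Ch^{d/2}\|S_\Xi f\|_2 .
\end{equation}
The points $x/\delta$ and $\pi(x)/\delta$ are at most $\varepsilon$ apart. Thus (S2) gives
\[
 |f(x)-f(\pi(x))|^2\le C\varepsilon^{2\theta}\,\delta^{-d}\,\|F\|_{H^s(O_{x/\delta})}^2 .
\]
Integrating over $D$ and substituting $z=x/\delta$, we obtain
\begin{equation}\label{eq:osc}
 \|f-f\circ\pi\|_{L_2(D)}^2\le C\varepsilon^{2\theta}\int_{\R^d}\|F\|_{H^s(O_z)}^2\,dz\le C\varepsilon^{2\theta}\|F\|_{H^s(\R^d)}^2 .
\end{equation}
The last step is Fubini's theorem applied to \eqref{eq:norm}: the set of $z$ for which $O_z$ contains a given point, or a given pair of points, has volume at most $|O_0|$.

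\emph{Absorption.} Inserting \eqref{eq:step} and \eqref{eq:osc} into \eqref{eq:up} yields
\[
 \|F\|_{H^s(\R^d)}\le C_0\Bigl(\varepsilon^\theta\|F\|_{H^s(\R^d)}+h^{d/2}\|S_\Xi f\|_2+(h/\varepsilon)^s\|f\|_{H^s(D)}\Bigr),
\]
where $C_0$ depends only on $D$ and $s$. Fix $\varepsilon$ with $C_0\varepsilon^\theta\le\frac12$ and set $h_0:=\varepsilon$. The first term on the right is finite and can be moved to the left. Now \eqref{eq:down} with $\delta=h/\varepsilon$ gives the claim.
\end{proof}

Taking $\delta=1$ in \eqref{eq:up} and \eqref{eq:down} also gives the usual embedding for admissible $(t,q)$,
\begin{equation}\label{eq:embed}
 \|f\|_{W^t_q(D)^r}\le C\|f\|_{H^s(D)^r}.
\end{equation}

\section{Error Analysis and Budget Allocation}\label{sec:error}

Our hypotheses are those of \citet[Assumption~23]{Kempf2026}. The Lipschitz condition on $\cD$ enters there through the sampling inequality.

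\begin{assumption}\label{ass}
The training inputs $u_1,\dots,u_N$ belong to a compact set $\cM\subseteq\cU$, and the following hold.
\begin{enumerate}
\item The set $\cD\subseteq\R^d$ is a bounded Lipschitz domain, and $B:=S_X(\cM)\subseteq\R^{np}$ is the closure of one.
\item The space $\cV$ is an RKHS that equals $H^\sigma(\cD)^\ell$ with equivalent norms, where $\sigma>d/2$.
\item The RKHS $\cH_{K_b}$ of the offline kernel equals $H^\alpha(B)^{m\ell}$ with equivalent norms, where $\alpha>np/2$.
\item Some $g\in\cH_{K_b}$ satisfies $g(S_Xu)=S_Y\cG(u)$ for every $u\in\cM$.
\end{enumerate}
\end{assumption}

Put $U:=\{S_Xu_1,\dots,S_Xu_N\}$, so that the training labels form the vector $S_Ug$. The two stages are
\[
 \Aoff:=\cQ_{\mu,U}(S_Ug)\in\cH_{K_b},\qquad \Aon:=\cQ_{\lambda,Y}:\R^{m\ell}\to\cV ,
\]
with $\mu\ge0$ and $\lambda>0$. The choice $\mu=0$ is offline interpolation.

\subsection{The Error Estimate}

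\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There are $h_1,h_2>0$ such that, if $h_{Y,\cD}<h_1$ and $h_{U,B}<h_2$, then for all $(\tau,q)$ admissible for $H^\sigma(\cD)$, all $\lambda>0$, all $\mu\ge0$ and all $u\in\cM$,
\begin{align}
 \|\cG(u)-\cA(u)\|_{W^\tau_q(\cD)^\ell}
 &\le C\min(1,\ff_1)\Bigl(\|\cG(u)\|_{H^\sigma(\cD)^\ell}+\ff_2\|g\|_{H^\alpha(B)^{m\ell}}\Bigr)\label{eq:product}\\
 &\le C\,\ff_1\|\cG(u)\|_{H^\sigma(\cD)^\ell}+C\,\ff_2\|g\|_{H^\alpha(B)^{m\ell}},\label{eq:sum}
\end{align}
where
\[
 \ff_1:=h_{Y,\cD}^{\sigma-\tau-d(\frac12-\frac1q)_+}+\sqrt\lambda\,h_{Y,\cD}^{\frac d\gamma-\tau},
 \qquad
 \ff_2:=\frac{1}{\sqrt\lambda}\Bigl(h_{U,B}^{\alpha-\frac{np}2}+\sqrt\mu\Bigr).
\]
The thresholds $h_1$ and $h_2$ depend only on $(\cD,\sigma)$ and $(B,\alpha)$, respectively. The constant $C$ depends only on these data, on $\tau$ and $q$, and on the constants of the two norm equivalences.
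\end{theorem}

\begin{proof}
Take $h_1$ and $h_2$ from Proposition~\ref{prop:sampling}, and let $e:=\Aoff(S_Xu)-g(S_Xu)$.

\emph{Offline stage.} By Proposition~\ref{prop:energy} with exact data,
\[
 \|g-\Aoff\|_{\cH_{K_b}}\le\|g\|_{\cH_{K_b}},\qquad \|S_U(g-\Aoff)\|_2\le\sqrt\mu\,\|g\|_{\cH_{K_b}} .
\]
Proposition~\ref{prop:sampling} on $B$, with the admissible pair $(0,\infty)$, therefore gives
\[
 \|e\|_2\le\|g-\Aoff\|_{L_\infty(B)^{m\ell}}\le C\sqrt\lambda\,\ff_2\|g\|_{H^\alpha(B)^{m\ell}} .
\]

\emph{Online stage.} We have $\cA(u)=\cQ_{\lambda,Y}(S_Y\cG(u)+e)$. By Proposition~\ref{prop:energy}, the error $w:=\cG(u)-\cA(u)$ satisfies $\|w\|_\cV\le R$ and $\|S_Yw\|_2\le\sqrt\lambda\,R$, where
\[
 R=\|\cG(u)\|_\cV+\lambda^{-1/2}\|e\|_2\le C\Bigl(\|\cG(u)\|_{H^\sigma(\cD)^\ell}+\ff_2\|g\|_{H^\alpha(B)^{m\ell}}\Bigr).
\]
Hence $\|w\|_{W^\tau_q(\cD)^\ell}$ is at most $C\ff_1R$ by Proposition~\ref{prop:sampling}, and at most $CR$ by \eqref{eq:embed}. This proves \eqref{eq:product}, and \eqref{eq:sum} follows at once.
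\end{proof}

Inequality \eqref{eq:sum} is Theorem~24 of \citet{Kempf2026} when $\mu=0$, and Theorem~28 of that paper when $\mu>0$.

\begin{remark}[Range of target norms]\label{rem:range}
Let $\ell_0=\sigma-d(\frac12-\frac1q)_+$. \citet[Remark~19]{Kempf2026} allows $\tau\le\lceil\ell_0\rceil-1$ in general, and $\tau\le\ell_0$ in certain cases where $\ell_0$ is an integer. Definition~\ref{def:admissible} contains all these pairs, except that a literal reading of that remark also admits $q=\infty$ with $\tau=\sigma-d/2$. This endpoint is excluded in the underlying result of \citet[Theorem~4.1]{Arcangeli2007}, and the estimate is false there. Indeed, choose $v\in H^\sigma\setminus W^\tau_\infty$ supported away from $Y$ and let $\cG\equiv v$. Then $g=0$ and $\cA=0$, so the error is infinite.

The constant $C$ can be chosen to depend on $\tau$ only through (S4). With the normalized interpolation norms, (S4) holds with constant one, and $C$ is then uniform in $\tau$.
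\end{remark}

\subsection{Budget Allocation}

We now let $m$ and $N$ vary. The norm equivalence for $\cH_{K_b}$ is understood to be uniform in $m$, as it is when $K_b$ is a fixed scalar kernel times the identity matrix.

\begin{corollary}[Budget allocation rule]\label{cor:budget}
In Theorem~\ref{thm:main} let $q=2$ and $m\ge2$. Suppose that $h_{Y,\cD}\sim m^{-1/d}$ and $h_{U,B}\sim N^{-1/(np)}$ up to fixed factors, as is the case for quasi-uniform points. Choose $\lambda=c_\lambda h_{Y,\cD}^{2\sigma-d}$ and $\mu=c_\mu h_{U,B}^{2\alpha-np}$ with fixed $c_\lambda>0$ and $c_\mu\ge0$, and put
\[
 \Theta:=N^{-\frac{2\alpha-np}{2np}}\,m^{\frac{2\sigma-d}{2d}} .
\]
Then
\begin{equation}\label{eq:rate}
 \|\cG(u)-\cA(u)\|_{H^\tau(\cD)^\ell}\le C\,m^{-\frac{\sigma-\tau}d}\Bigl(\|\cG(u)\|_{H^\sigma(\cD)^\ell}+\Theta\,\|g\|_{H^\alpha(B)^{m\ell}}\Bigr).
\end{equation}
If
\begin{equation}\label{eq:budget}
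 \frac{\log N}{\log m}\ge\frac{np\,(2\sigma-d)}{d\,(2\alpha-np)},
\end{equation}
then \eqref{eq:rate} holds with $\Theta$ replaced by $1$. In that case, for $\tau<\sigma$, the error relative to $\|\cG(u)\|_{H^\sigma(\cD)^\ell}+\|g\|_{H^\alpha(B)^{m\ell}}$ tends to zero at the rate $m^{-(\sigma-\tau)/d}$.
\end{corollary}

\begin{proof}
These choices give $\ff_1=(1+\sqrt{c_\lambda})\,h_{Y,\cD}^{\sigma-\tau}$ and $\ff_2\le C\Theta$, so \eqref{eq:rate} follows from \eqref{eq:product}. Condition \eqref{eq:budget} is equivalent to $\Theta\le1$.
\end{proof}

\begin{remark}[Comparison with earlier results]
The estimate in Corollaries~26 and~30 of \citet{Kempf2026} is \eqref{eq:rate} without the factor $m^{-(\sigma-\tau)/d}\le1$ on the second term. When \eqref{eq:budget} is an equality, that term does not decay, so the rate announced in Remark~27 of that paper does not follow from it. The product form \eqref{eq:product} supplies the missing factor.

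The classical sampling inequalities give more than Proposition~\ref{prop:sampling} in some respects. For example, they have a seminorm on the right, and their threshold $h_0$ is expressed by the cone parameters of the domain. These features play no role in Kempf's theorem.
\end{remark}

\begin{remark}[Dependence of $g$ on $m$]
The convergence statement in \citet[Corollary~26]{Kempf2026} treats the norm of $g$ as a constant, although $g$ changes with $Y$. Under \eqref{eq:budget} and for $\tau<\sigma$, Corollary~\ref{cor:budget} gives convergence of the absolute error as soon as $\|g\|_{H^\alpha(B)^{m\ell}}=o(m^{(\sigma-\tau)/d})$.

Some condition of this kind is necessary. Let $n=p=\ell=\alpha=1$, identify $\cM$ with $B=[0,1]$, and take $K_b(b,b')=(1+\min(b,b'))I$ and $\mu=0$. Choose nonzero $\psi_j\in C_c^\infty(\cD)$ with disjoint supports, and increasingly fine quasi-uniform sets $Y_j$ with $S_{Y_j}\psi_j\ne0$. Let $2\le N_1<N_2<\cdots$ grow as fast as we please, and put $U_j=\{i/N_j:1\le i\le N_j\}$. Choose $\varphi_j\in C_c^\infty(0,1)$ with disjoint supports and $\varphi_j(1/N_j)=1$, and define
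\[
 \cG(b)=\sum_j a_j\varphi_j(b)\psi_j .
\]
For each finite $Y$, the function $g=S_Y\cG$ is a finite sum of smooth functions, so Assumption~\ref{ass} holds. The offline interpolant on $U_j$ is a multiple of $1+b$ on $[0,1/N_j]$. At stage $j$ we therefore have
\[
 \cG(0)=0,\qquad \cA(0)=a_j\frac{N_j}{N_j+1}\,\cQ_{\lambda,Y_j}(S_{Y_j}\psi_j).
\]
The last factor is nonzero, so the error tends to infinity if the $a_j$ grow fast enough.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The error estimate for two-stage kernel operator learning follows from two short arguments, each applied once per stage. The Pythagorean theorem controls the native norm and the samples of the error. A dilation and a comparison with nearest samples turn this information into Sobolev bounds of full order. No polynomial reproduction or covering of the domain is needed, and the same proof gives the reconstruction rate at the threshold of the budget rule. We have not considered the variants for misspecified smoothness or the physics-informed reconstruction that \citet{Kempf2026} also discusses.

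\end{document}
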